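# Universal approximation by neural stochastic differential equation models with frozen Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy induced stochastic differential equation network (LDE-Net) of Yang, Gao, Lu, Duan and Liu has a time-independent neural drift and additive symmetric $\alpha$-stable noise, whose amplitude is frozen at the input. We ask which conditional laws it can produce when this amplitude is bounded. First, for $1<\alpha<2$, we show that a single two-layer drift can imitate, path by path, any continuous family of uniformly Lipschitz drifts indexed by the amplitude. Second, we deduce that the model approximates every continuous Markov kernel uniformly on compact sets. This holds in every dimension, with arbitrarily small noise and no auxiliary coordinates. Finally, we prove that the range of $\alpha$ is exact: the scalar model is not universal for Brownian noise, nor for any $\alpha\le1$.

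## 1 Introduction

A forecasting model assigns a probability law to each input, so its expressive power is measured by the Markov kernels it can approximate. Models built from differential equations meet topological obstructions even for deterministic targets. Dupont et al. [2] and Zhang et al. [3] exhibit maps that neural ODEs cannot represent, and they enlarge the state space. Li, Lin and Shen [4] obtain $L^p$ approximation in dimension at least two by letting the vector field depend on time. Without these devices the answer is negative. Rouhvarzi and Kratsios [5] show that autonomous neural ODEs are nowhere dense among the homeomorphisms of a cube of dimension at least two. Liu, Lü and Zuazua [6] rule out uniform universality for all continuous autonomous semiflows.

On the stochastic side, Tzen and Raginsky [7] and Elamvazhuthi et al. [8] steer one initial law to one target law with a time-dependent drift. Kwossek, Prömel and Teichmann [9] approximate a given SDE by approximating its coefficients. Veeravalli and Raginsky [10] relate function representation to a control problem. Calvo-Ordoñez et al. [11] approximate conditional laws using an additional process of random weights.

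LDE-Net [1] has an unusual feature, inherited from SDE-Net [12]. Its diffusion network is evaluated only at the input, in order to simplify the computation. Yang et al. work with $1<\alpha<2$ and prove convergence when the target is an equation of the same form. This leaves a natural question: *what else can the model approximate, and does the answer depend on $\alpha$?* Freezing turns the noise amplitude into a permanent record of the input. The drift sees only the current state, so the problem is whether it can read this record.

Our answer uses the Lévy ratchet effect, in which symmetric stable noise creates a current in a static periodic potential. Del-Castillo-Negrete et al. [13] observe this effect numerically, and Pavlyukevich et al. [14] analyse it for weak noise. We also borrow correctors from homogenization [16] and polynomial approximation in a parameter from ensemble control [18]. That resonances of an irregular drift can affect the limiting process is known from the work of Kremp and Perkowski [17].

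Section 2 describes the model and Section 3 contains the proofs. Section 4 gives examples, and Section 5 discusses what remains open.

We make three contributions. First, one drift can read the noise amplitude and respond to it in any prescribed way (Theorem 3.1). Second, a crossing inequality that is uniform over all drifts forbids this on the line when $\alpha\le1$ or $\alpha=2$ (Proposition 3.3). Third, LDE-Net with bounded noise is universal in every dimension if and only if $1<\alpha<2$ (Theorem 3.2). To our knowledge, this is the first uniform universality theorem for kernels of a neural SDE with no time dependence, extra coordinates or output layer.

## 2 Methods

### 2.1 Symmetric α-stable Lévy motion

For $0<\alpha<2$, let $L$ be a symmetric $\alpha$-stable Lévy motion in $\mathbb R^d$ whose coordinates satisfy $\mathbb Ee^{\mathrm i\xi L^j_t}=e^{-t|\xi|^\alpha}$. This includes isotropic noise and noise with independent coordinates. Its Lévy measure satisfies $\nu(|z|>r)=r^{-\alpha}\nu(|z|>1)$, and its generator is
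$$\mathcal Au(y)=\mathrm{p.v.}\int\big(u(y+z)-u(y)\big)\,\nu(dz).$$
For $\alpha=2$, let $L$ be $\sqrt2$ times a standard Brownian motion, so that $\mathcal A=\Delta$. In both cases $\sigma L$ has generator $\sigma^\alpha\mathcal A$.

We write $Z$ for a scalar variable with the law of $L^1_1$. It has a smooth positive density, and $\mathbb E|Z|<\infty$ when $\alpha>1$ [20].

### 2.2 LDE-Net

A *network* is a function $\sum_{k=1}^m a_k(b_k\cdot y+c_k)_+$. Networks are Lipschitz, include the affine functions, and approximate continuous functions uniformly on compact sets [21].

Fix a horizon $T>0$. The model analysed in [1, Section 3] is
$$X_t=x+\int_0^tf(X_r)\,dr+g(x)L_t,\tag{2.1}$$
where $f:\mathbb R^d\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R$ are networks. As in [12], we impose a ceiling $\bar\sigma\in(0,\infty)$ on $g$.

We compare laws by $W(\mu,\mu')=\inf\mathbb E[1\wedge|Y-Y'|]$, the infimum being over couplings. This distance metrizes weak convergence. A *kernel* on a compact set $K\subset\mathbb R^d$ is a $W$-continuous map $Q$ from $K$ to the probability measures on $\mathbb R^d$.

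**Definition 2.1.** LDE-Net is *universal* for $(d,\alpha)$ if, for every compact $K$, kernel $Q$ on $K$ and $\varepsilon>0$, there are networks $f,g$ with $0\le g\le\bar\sigma$ on $K$ such that
$$\sup_{x\in K}W\big(\mathrm{Law}(X_T),Q(x)\big)<\varepsilon .$$

**Remark 1:** If $d=1$ and $g$ is constant, solutions with different inputs never cross. The output law is then stochastically increasing in $x$, so the dependence of $g$ on the input is essential.

**Remark 2:** For fixed networks, the Euler–Maruyama scheme converges uniformly over $x\in K$. Our positive results therefore hold for the discretized model with sufficiently many steps. The negative results concern the continuous model (2.1).

### 2.3 Drifts that depend on the noise amplitude

Let $I\subset(0,\infty)$ be a compact interval. Call $F:\mathbb R^d\times I\to\mathbb R^d$ *admissible* if it is continuous, and Lipschitz in its first variable uniformly in its second. Let $X^F(x,\sigma)$ solve
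$$X_t=x+\int_0^tF(X_r,\sigma)\,dr+\sigma L_t .$$
Thus (2.1) is $X^f(x,g(x))$, with a drift that does not depend on $\sigma$. Driving all equations by the same $L$, we define
$$D(F,G)=\sup_{x\in\mathbb R^d,\ \sigma\in I}\mathbb E\sup_{t\le T}|X^F_t-X^G_t|,$$
$$D_K(F,G)=\sup_{x\in K,\ \sigma\in I}\mathbb E\Big[1\wedge\sup_{t\le T}|X^F_t-X^G_t|\Big].$$
Both satisfy the triangle inequality, and $D_K\le D$.

## 3 Theoretical Analysis

The argument has three parts. First, Proposition 3.1 shows that two fast harmonics create an effective drift proportional to $\sigma^{-2\alpha}$. Iteration gives every admissible drift (Theorem 3.1). Next, Lemma 3.3 uses an admissible drift to amplify weak noise, and Proposition 3.2 shows that the resulting kernels are dense. Finally, Proposition 3.3 gives the obstruction, and Theorem 3.2 combines the two directions.

**Assumption 1.** Either $1<\alpha<2$ and $d\ge1$, or $\alpha=2$ and $d\ge2$.

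We begin with two stability estimates. Their constants do not involve the Lipschitz constant of the approximating drift.

**Lemma 3.1.** *Let $F,G$ be admissible, and let $\ell$ be the Lipschitz constant of $F$. Suppose that for each $\sigma\in I$ there is $u\in C_b^2(\mathbb R^d;\mathbb R^d)$ with*
$$|u|\le\varepsilon,\qquad|\nabla u|\le\varepsilon,\qquad|G+\sigma^\alpha\mathcal Au+(G\cdot\nabla)u-F|\le\varepsilon\quad\text{on }\mathbb R^d.$$
*Then $D(F,G)\le Ce^{\ell T}\varepsilon$, where $C$ depends only on $T$, $I$ and the law of $L$.*

*Proof.* Put $Y=X^G$ and $\mathcal R=G+\sigma^\alpha\mathcal Au+(G\cdot\nabla)u-F$. Itô's formula for $u(Y)$ gives
$$Y_t=x+\int_0^t(F+\mathcal R)(Y_r,\sigma)\,dr+\sigma L_t+u(x)-u(Y_t)+M_t,$$
where $M$ is a martingale. For $\alpha<2$,
$$\mathbb E|M_T|^2\le T\varepsilon^2\int(2\wedge\sigma|z|)^2\,\nu(dz),$$
and for $\alpha=2$ we have $\mathbb E|M_T|^2\le2\sigma^2T\varepsilon^2$. By Gronwall's inequality,
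$$\sup_{t\le T}|Y_t-X_t^F|\le e^{\ell T}\Big((T+2)\varepsilon+\sup_{t\le T}|M_t|\Big).$$
Doob's inequality completes the proof. ∎

**Lemma 3.2.** *Given an admissible $F$, a compact $K$ and $\varepsilon>0$, there are $R,\varepsilon'>0$ such that every admissible $G$ with $|G-F|\le\varepsilon'$ on $B(0,R)\times I$ satisfies $D_K(F,G)\le\varepsilon$.*

*Proof.* Gronwall's inequality gives $\sup_{t\le T}|X^F_t|\le C(1+\sup_{t\le T}|L_t|)$, uniformly on $K\times I$. For large $R$, these paths therefore stay in $B(0,R-1)$ on an event of probability at least $1-\varepsilon/2$. The difference $X^G-X^F$ is continuous in time. On this event, until its norm reaches $1$, it is at most $\varepsilon'Te^{\ell T}$. Choose $\varepsilon'$ so that this bound is below $\min(1,\varepsilon/2)$. ∎

The next proposition is the source of all our positive results.

**Proposition 3.1.** *Let $1<\alpha\le2$ and $i,j\in\{1,\dots,d\}$. Let the vector field $F_0(y,\sigma)$ and the scalar function $v(y,\sigma)$ be continuous, and bounded in $C_b^2(\mathbb R^d)$ uniformly in $\sigma\in I$. For $N\ge1$, put $\delta=N^{-(\alpha-1)/3}$ and*
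$$F_N=F_0+\delta^{-2}\big(e_j\cos Ny_j+v\,e_i\cos 2Ny_j\big).$$
*Then $D\big(F_N,\ F_0+\gamma\sigma^{-2\alpha}v\,e_i\big)=O(\delta)$, where*
$$\gamma=\frac{1-2^{2-\alpha}}4\quad\text{if }i=j,\qquad\gamma=-2^{-1-\alpha}\quad\text{if }i\ne j.\tag{3.1}$$

*Proof.* Write $\kappa=\sigma^\alpha$ and $h=e_j\cos\theta+v\,e_i\cos2\theta$. Let $h_j$ be the $j$th component of $h$, and let $\langle\cdot\rangle$ denote the mean over $\theta\in[0,2\pi]$.

On trigonometric polynomials of mean zero, let $\Lambda$ be the Fourier multiplier $|k|^\alpha$, and put $S=\partial_\theta\Lambda^{-1}$. The operator $S$ is antisymmetric, and $S\cos k\theta=-k^{1-\alpha}\sin k\theta$.

Define vector-valued trigonometric polynomials $U_1,U_2,U_3$ of mean zero by
$$\kappa\Lambda U_1=h,\qquad\kappa\Lambda U_2=h_j\partial_\theta U_1,\qquad\kappa\Lambda U_3=h_j\partial_\theta U_2-\langle h_j\partial_\theta U_2\rangle.\tag{3.2}$$
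The second equation is solvable because its right side is odd in $\theta$. All coefficients are polynomials in $v$ and $\kappa^{-1}$. Set
$$U=\delta U_1+\delta^2U_2+\delta^3U_3,\qquad u(y)=N^{-1}U(y,Ny_j).$$
Then $u$ and $\nabla u$ are $O(\delta)$. Here and below, the bounds are uniform in $y$ and $\sigma$.

For $a\in C_b^2$ and $\psi(y)=e^{\mathrm ikNy_j}$ with $k$ fixed, we have
$$\mathcal A(a\psi)=-|kN|^\alpha a\psi+\psi\,\mathcal Aa+\Gamma,\qquad\Gamma=O(N^{\alpha-1}).$$
Indeed, $\Gamma=2\nabla a\cdot\nabla\psi$ when $\alpha=2$. When $1<\alpha<2$,
$$\Gamma=\int\big(a(y+z)-a(y)\big)\big(\psi(y+z)-\psi(y)\big)\,\nu(dz),$$
and this is bounded by $C\int\min(|z|,N|z|^2)\,\nu(dz)=C'N^{\alpha-1}$.

Since $N^{\alpha-1}=\delta^{-3}$ and $N^{-1}\le\delta^3$, it follows that
$$\kappa\mathcal Au=-\delta^{-3}\kappa\Lambda U+O(\delta),$$
$$(F_N\cdot\nabla)u=(F_N)_j\,\partial_\theta U+N^{-1}(F_N\cdot\nabla_y)U=\delta^{-2}h_j\partial_\theta U+O(\delta).$$
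Add these to $F_N=F_0+\delta^{-2}h$. By (3.2), the terms of orders $\delta^{-2}$ and $\delta^{-1}$ cancel, leaving
$$F_N+\kappa\mathcal Au+(F_N\cdot\nabla)u=F_0+\langle h_j\partial_\theta U_2\rangle+O(\delta).$$

By antisymmetry,
$$\langle h_j\partial_\theta U_2\rangle=\kappa^{-2}\langle h_j\,S(h_jSh)\rangle=-\kappa^{-2}\langle(Sh_j)\,h_j\,Sh\rangle.$$
Put $\beta=2^{1-\alpha}$, and note that $\langle\sin\theta\cos\theta\sin2\theta\rangle=\frac14$ and $\langle\sin^2\theta\cos2\theta\rangle=-\frac14$. If $i\ne j$, then
$$\langle(Sh_j)h_jSh\rangle=\big\langle\sin\theta\cos\theta\,(e_j\sin\theta+\beta v\,e_i\sin2\theta)\big\rangle=\frac\beta4\,v\,e_i .$$
If $i=j$, then
$$\langle(Sh_j)h_jSh\rangle=\big\langle(\sin\theta+\beta v\sin2\theta)^2(\cos\theta+v\cos2\theta)\big\rangle e_i=\frac{2\beta-1}4\,v\,e_i .$$
In both cases $\langle h_j\partial_\theta U_2\rangle=\gamma\kappa^{-2}ve_i$, and Lemma 3.1 applies. ∎

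Both endpoints of the range $1<\alpha<2$ are visible here. At $\alpha=1$ the parameter $\delta$ no longer tends to zero. At $\alpha=2$ the coefficient for $i=j$ vanishes, and this is the only coefficient available on the line.

**Theorem 3.1.** *Suppose that Assumption 1 holds. For every admissible $F$, compact $K$ and $\varepsilon>0$, there is a network $f$, independent of $\sigma$, with $D_K(f,F)<\varepsilon$.*

*Proof.* Let $\mathcal V$ consist of the finite sums of fields $\sigma^{-2k\alpha}a(y)e_i$, where $k\ge0$ is an integer and $a\in C_b^\infty$. We claim that every $G\in\mathcal V$ is a $D$-limit of $C_b^\infty$ fields independent of $\sigma$.

Order the pairs $(k,i)$ lexicographically, and use induction on the largest pair occurring in $G$. If $k=0$ there is nothing to prove. Otherwise write $G=F_0+\sigma^{-2k\alpha}a\,e_i$, where $F_0$ contains only smaller pairs. By Assumption 1 we can choose $j$ so that $\gamma\ne0$ in (3.1). Apply Proposition 3.1 with
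$$v=\gamma^{-1}\sigma^{-2(k-1)\alpha}a .$$
Then $D(F_N,G)\to0$. Each $F_N$ belongs to $\mathcal V$ and contains only the pairs of $F_0$, together with $(0,j)$ and $(k-1,i)$. The induction hypothesis applies to $F_N$, which proves the claim.

By the Stone–Weierstrass theorem, $\mathcal V$ approximates $F$ uniformly on compact subsets of $\mathbb R^d\times I$. Lemma 3.2 gives $G\in\mathcal V$ with $D_K(F,G)<\varepsilon/3$. The claim gives $f_0\in C_b^\infty$ with $D(G,f_0)<\varepsilon/3$. Lemma 3.2, applied now to $f_0$, gives a network $f$ with $D_K(f_0,f)<\varepsilon/3$. ∎

We may now let the drift depend on the first coordinate of the input, since that coordinate can be stored in $\sigma$.

Fix a compact $K$, and a nondegenerate compact interval $J$ containing $x_1$ for every $x\in K$. Consider kernels of the form
$$Q_H(x)=\mathrm{Law}\ H_{x_1}\big(x+(m(x_1)+\rho(x_1)Z)e_1\big),\tag{3.3}$$
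where:

- $m:J\to\mathbb R$ is continuous, and $\rho:J\to(0,\infty)$ is affine and nonconstant;
- the maps $H_s$, $s\in J$, are diffeomorphisms of $\mathbb R^d$, jointly smooth in $s$ and the space variable;
- for some $r_0>0$ and every $x\in K$, the map $H_{x_1}$ is the identity on $B(x,r_0)$.

**Lemma 3.3.** *Let $1<\alpha\le2$ and $\varepsilon>0$. For every kernel (3.3) there are arbitrarily small $\eta>0$, each with an admissible $F$ on $I=\eta\rho(J)$, such that*
$$\sup_{x\in K}W\big(\mathrm{Law}\,X_T^F(x,\eta\rho(x_1)),\ Q_H(x)\big)<\varepsilon .$$

*Proof.* For $\lambda>0$, the process
$$\zeta_t=(\alpha\lambda)^{1/\alpha}\int_0^te^{-\lambda r}\,dL^1_r$$
is a martingale, and $\zeta_t$ has the law of $(1-e^{-\alpha\lambda t})^{1/\alpha}Z$. By Doob's inequality there is $A$, independent of $\lambda$, such that the event
$$E=\Big\{\sup_{t\le T}|\zeta_t|\le A,\ \ \sup_{t\le T}|L_t|\le A\Big\}$$
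has probability at least $1-\varepsilon/2$. Put $A'=\max|m|+A\max\rho$, and choose $c>0$ with $e^{-c}A'\le r_0/2$.

Define vector fields $V_s$ by $V_s(H_s(z))=(z_1-s)\,\partial_1H_s(z)$. Multiply them by one smooth compactly supported cutoff, equal to $1$ on all the balls $B(x,r_0)$ and at all points $H_{x_1}(x+we_1)$, for $x\in K$ and $|w|\le A'$. The resulting fields, still written $V_s$, have a common Lipschitz constant $\ell$.

For $x\in K$ and $s=x_1$, we have $V_s(y)=(y_1-s)e_1$ on $B(x,r_0)$. Moreover, for $|w|\le A'$,
$$t\mapsto H_s\big(x+e^{\lambda(t-T)}we_1\big),\qquad t\le T,\tag{3.4}$$
is an integral curve of $\lambda V_s$. Set
$$\eta=(\alpha\lambda)^{1/\alpha}e^{-\lambda T},\qquad F(y,\eta\rho(s))=\lambda V_s(y)+\lambda e^{-\lambda T}m(s)e_1 .$$
This defines an admissible $F$ because $\rho$ is injective.

Let $\sigma=\eta\rho(s)$. Until it leaves $B(x,r_0)$, the process $X^F$ solves a linear equation, whose solution is
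$$x+e^{\lambda(t-T)}w_te_1+\sigma(L_t-L_t^1e_1),\qquad w_t=m(s)(1-e^{-\lambda t})+\rho(s)\zeta_t .$$
Put $t_*=T-c/\lambda$. On $E$ we have $|w_t|\le A'$, so up to time $t_*$ this solution stays within $r_0/2+\sigma A$ of $x$. For large $\lambda$ it therefore equals $X^F$ on $[0,t_*]$.

On $[t_*,T]$, compare $X^F$ with the curve (3.4) for $w=w_{t_*}$. On $E$, Gronwall's inequality gives
$$\big|X_T^F-H_s(x+w_{t_*}e_1)\big|\le e^{\ell c}\big(3\sigma A+ce^{-\lambda T}\max|m|\big).$$
As $\lambda\to\infty$, both $\eta$ and the right side tend to zero, uniformly in $x$.

Finally, $w_{t_*}$ has the law of $m(s)(1-e^{-\lambda t_*})+\rho(s)(1-e^{-\alpha\lambda t_*})^{1/\alpha}Z$. By continuity and dominated convergence, the law of $H_s(x+w_{t_*}e_1)$ tends to $Q_H(x)$ uniformly on $K$. ∎

**Proposition 3.2.** *Let $\rho_0:J\to(0,\infty)$ be affine and nonconstant. Every kernel $Q$ on $K$ is a uniform limit of kernels (3.3) in which $\rho$ is a multiple of $\rho_0$.*

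*Proof.* Fix $\varepsilon\in(0,1)$. We first approximate $Q$ within $\varepsilon$ by
$$Q'(x)=\sum_{k=1}^np_k(x)\,\delta_{y^k},$$
where the points $y^k$ have distinct first coordinates, and the $p_k:\mathbb R^d\to(0,\varepsilon]$ are smooth with sum $1$. To do so, approximate $Q$ locally by fixed finitely supported laws and glue these with a smooth partition of unity, using the convexity of $W$. Then mix in a small uniform weight on the atoms, and split each atom into many nearby ones.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$.

*The case $d=1$.* Take $\rho=\rho_0$. Let $G_s$ and $\Phi$ be the distribution functions of $Q'(s)*\mathcal N(0,\varepsilon^2)$ and of $Z$. Put
$$m(s)=-\rho(s)\,\Phi^{-1}(G_s(s)),\qquad\bar H_s(z)=G_s^{-1}\Big(\Phi\Big(\frac{z-s-m(s)}{\rho(s)}\Big)\Big).$$
Then $\bar H_s$ is an increasing diffeomorphism fixing $s$, and $\bar H_s(s+m(s)+\rho(s)Z)$ has distribution function $G_s$. Define
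$$H_s(z)=\bar H_s(z)+\int_s^z\chi\Big(\frac{w-s}\tau\Big)\big(1-\bar H_s'(w)\big)\,dw .$$
This map has positive derivative, is the identity for $|z-s|\le\tau/2$, and differs from $\bar H_s$ by $O(\tau)$ uniformly. For small $\tau$ we obtain $W(Q_H(x),Q(x))\le3\varepsilon$ on $K$.

*The case $d\ge2$.* We cut space into thin layers and send each layer to an atom. Compressing cells and then moving them is a familiar device in $L^p$ approximation [4]. Here the variable $Z$ makes the error uniform in $x$.

Take $m=0$, write $x=(x_1,x')$, and put $\xi=x_1+\rho(x_1)Z$. Choose an integer $R$ with $K\subset B(0,R-1)$. Let $\rho$ be so small a multiple of $\rho_0$ that
$$\mathbb P(|\xi|>R)+\sum_k\mathbb E|p_k(\xi,x')-p_k(x)|\le\varepsilon\qquad(x\in K).$$

For integers $N\ge1$ and $-RN\le l<RN$, let $C_{l,k}$ be the image of the convex set $[0,1-\varepsilon]\times\{|z'|\le R\}$ under the diffeomorphism
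$$(t,z')\mapsto\Big(\frac1N\Big[l+\sum_{k'<k}p_{k'}(l/N,z')+t\,p_k(l/N,z')\Big],\ z'\Big).$$
These compact cells are pairwise disjoint. The line $\mathbb R\times\{x'\}$ meets $C_{l,k}$ in a subinterval of $[l/N,(l+1)/N]$ of length $(1-\varepsilon)p_k(l/N,x')/N$. The density of $\xi$ is jointly continuous in its argument and in $x$. Convergence of Riemann sums gives
$$\pi_k(x):=\mathbb P\Big((\xi,x')\in\bigcup_lC_{l,k}\Big)\longrightarrow(1-\varepsilon)\,\mathbb E\big[p_k(\xi,x');\,|\xi|\le R\big]$$
uniformly on $K$. Fix $N$ so that $\sum_k|\pi_k-p_k|\le3\varepsilon$ on $K$.

Choose $\tau\in(0,\varepsilon)$ such that the first coordinates of the $y^k$ are more than $4\tau$ apart, and such that $\mathbb P(|\xi-x_1|<\tau)\le\varepsilon$ on $K$.

There is a compactly supported diffeomorphism $H$ with $H(C_{l,k})\subset B(y^k,\tau)$ for all $l,k$. Indeed, for $d\ge2$ such diffeomorphisms act transitively on tuples of distinct points of any given length [22]. One of them therefore sends a chosen point of each cell into the required ball. Precompose it with flows that contract each cell towards its chosen point. These flows come from radial fields on the convex set above, transported to the cells and cut off in disjoint neighbourhoods of them. Consequently
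$$W\big(\mathrm{Law}\,H(\xi,x'),\,Q'(x)\big)\le\tau+3\varepsilon\le4\varepsilon .$$

It remains to make the map the identity near the input. Define
$$\Sigma_s(z)=z+M\chi\Big(\frac{z_1-s}\tau\Big)e_2,\qquad H_s=\Sigma_s^{-1}\circ H\circ\Sigma_s .$$
For large $M$ and every $x\in K$, the shear $\Sigma_{x_1}$ moves $B(x,\tau/2)$ outside the support of $H$. Hence $H_{x_1}$ is the identity on this ball.

We also have $H_{x_1}(z)=H(z)$ unless $z$ or $H(z)$ lies in the slab $\{y:|y_1-x_1|<\tau\}$. For $z=(\xi,x')$, the first event has probability at most $\varepsilon$. The slab meets at most one ball $B(y^k,\tau)$, so the second has probability at most $\max_kp_k(x)+3\varepsilon\le4\varepsilon$. Altogether, $W(Q_H(x),Q(x))\le10\varepsilon$ on $K$. ∎

We turn to the obstruction. Outside the range $1<\alpha<2$, no scalar drift can quickly exchange two distant points, even if they are driven with different amplitudes.

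**Proposition 3.3.** *Let $d=1$ and $\alpha\in(0,1]\cup\{2\}$. For every Lipschitz $f$, all $a<b$ and all $\sigma_1,\sigma_2\ge0$,*
$$\min\Big\{\mathbb P\big(X^f_T(a,\sigma_1)>b\big),\ \mathbb P\big(X^f_T(b,\sigma_2)<a\big)\Big\}\le c_\alpha\frac{(\sigma_1^\alpha+\sigma_2^\alpha)\,T}{(b-a)^\alpha}.\tag{3.5}$$
*One may take $c_\alpha=\int_0^\infty(z\wedge1)\,\nu(dz)$ for $\alpha<1$, $c_1=2/\pi$ and $c_2=2$.*

*Proof.* Call the two probabilities $p$ and $q$. By rescaling, assume $a=0$ and $b=1$. Solutions converge almost surely under mollification of $f$ and perturbation of the amplitudes, and the two events are defined by strict inequalities. By Fatou's lemma we may therefore assume that $f$ is smooth and $\sigma_1,\sigma_2>0$.

Write $\sigma=\sigma_1$ and $\mathcal Gu=fu'+\sigma^\alpha\mathcal Au$. For $\alpha\le1$ we will prove
$$p\,\big|\{f\le0\}\cap(0,1)\big|\le c_\alpha\sigma_1^\alpha T.\tag{3.6}$$
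The reflection $y\mapsto1-y$ then gives $q\,|\{f\ge0\}\cap(0,1)|\le c_\alpha\sigma_2^\alpha T$. The two lengths sum to at least $1$, so (3.5) follows.

To prove (3.6), take $0\le w\in C_c^\infty((0,1))$ and put $u(y)=\int_{-\infty}^yw$. Itô's formula gives
$$p\int w\le T\sup\mathcal Gu.\tag{3.7}$$

*The case $\alpha<1$.* Let $w\le1$ be supported in $\{f<\varepsilon\}\cap(0,1)$. Then $u(y+z)-u(y)\le z_+\wedge1$, so $\mathcal Gu\le\varepsilon+c_\alpha\sigma^\alpha$. In (3.7), let $w$ increase to the indicator of this open set, and then let $\varepsilon\to0$. This proves (3.6).

*The case $\alpha=1$.* Write $\tilde w(y)=\frac1\pi\,\mathrm{p.v.}\int\frac{w(t)}{y-t}\,dt$ for the Hilbert transform. Integration by parts gives $\mathcal Au=-\tilde w$. We choose $w$ by the exponential formula of the Markov–Krein correspondence [19].

Let $\varphi_0=\operatorname{arccot}(f/\sigma)\in(0,\pi)$. For $\varphi\in C_c^\infty((0,1))$ with $0\le\varphi\le\varphi_0$, put
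$$w=e^{\tilde\varphi}\sin\varphi .$$
The Cauchy integral $\mathcal C\varphi(z)=\frac1\pi\int\frac{\varphi(t)}{z-t}\,dt$ is holomorphic in the upper half-plane, with continuous boundary values $\tilde\varphi-\mathrm i\varphi$. The function $e^{\mathcal C\varphi}-1-\mathcal Cw$ is therefore real on $\mathbb R$, and it vanishes at infinity. By Schwarz reflection and Liouville's theorem, it is zero.

Taking real parts on $\mathbb R$, and comparing the coefficients of $1/z$ at infinity, we obtain
$$\tilde w=e^{\tilde\varphi}\cos\varphi-1,\qquad\int w=\int\varphi .$$
Hence
$$\mathcal Gu=fw-\sigma\tilde w=\sigma+e^{\tilde\varphi}\sqrt{f^2+\sigma^2}\,\sin(\varphi-\varphi_0)\le\sigma .$$
Letting $\varphi$ increase to $\varphi_0$ on $(0,1)$ in (3.7) gives $p\int_0^1\varphi_0\le\sigma T$. Since $\varphi_0\ge\pi/2$ on $\{f\le0\}$, this proves (3.6).

*The case $\alpha=2$.* We use the classical passage-time function of a scalar diffusion. Put $u=0$ on $(-\infty,0]$ and
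$$u(y)=\iint_{0<z<r<y}\exp\Big(-\sigma^{-2}\int_z^rf\Big)\,dz\,dr\qquad(y>0).$$
Then $u$ is $C^1$ and piecewise $C^2$, and $\mathcal Gu=\sigma^2\mathbf 1_{y>0}$ away from $0$. Itô's formula, stopped on hitting $1$, gives $p\,u(1)\le\sigma_1^2T$.

Now $u(1)$ is at least the area of the part of the triangle $\{0<z<r<1\}$ where $\int_z^rf\le0$. Reflection gives the corresponding bound for $q$, with the part where $\int_z^rf\ge0$. These areas sum to at least $1/2$, which proves (3.5). ∎

We can now prove the main result.

**Theorem 3.2.** *Fix any $T>0$ and any ceiling $\bar\sigma\in(0,\infty)$.*

*(i) Under Assumption 1, LDE-Net is universal. The diffusion network can be taken to be an affine function of $x_1$, arbitrarily small and positive on $K$, with $\max_Kg/\min_Kg$ arbitrarily close to $1$.*

*(ii) If $d=1$ and $\alpha\in(0,1]\cup\{2\}$, LDE-Net is not universal. For $R\ge1$, every Lipschitz $f$ and every $g$ with $0\le g\le\bar\sigma$ on $[-R,R]$ satisfy*
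$$\sup_{|x|\le R}W\big(\mathrm{Law}(X_T),\delta_{-2x}\big)\ge1-\frac{2c_\alpha\bar\sigma^\alpha T}{(2R)^\alpha}.$$

*In particular, LDE-Net is universal in every dimension if and only if $1<\alpha<2$.*

*Proof.* (i) Choose $\rho_0$ with $\max\rho_0/\min\rho_0$ as close to $1$ as desired. Proposition 3.2 approximates $Q$ within $\varepsilon/3$ by a kernel $Q_H$. Lemma 3.3 approximates $Q_H$ within $\varepsilon/3$ by the law of $X^F_T(x,g(x))$, where $g(x)=\eta\rho(x_1)$ is as small as desired. Theorem 3.1 replaces $F$ by a network $f$, with a further error below $\varepsilon/3$.

(ii) The error at $x=-R$ is at least $\mathbb P(X_T\le R)$, and the error at $x=R$ is at least $\mathbb P(X_T\ge-R)$. Apply Proposition 3.3 with $a=-R$, $b=R$, $\sigma_1=g(-R)$ and $\sigma_2=g(R)$. The resulting lower bound is positive for large $R$. ∎

## 4 Examples

Throughout this section, $d=1$ and $1<\alpha<2$.

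### 4.1 Example 1: Exchanging two points

Take $\alpha=3/2$ and $B>0$, and consider
$$f_N(y)=-B+N^{1/3}\big(\cos Ny-4(1+\sqrt2)B\cos2Ny\big).$$
By Proposition 3.1, the solution is within $O(N^{-1/6})$, in expected uniform distance, of
$$x+B(\sigma^{-3}-1)\,t+\sigma L_t .$$
The same drift thus moves the state to the right when $\sigma<1$ and to the left when $\sigma>1$. For $0<\sigma_1<1<\sigma_2$, taking first $B$ and then $N$ large makes both probabilities in (3.5) arbitrarily close to $1$.

### 4.2 Example 2: Approximation with a fixed diffusion network

For deterministic targets, the noise need be neither small nor trained. Let $g:K\to(0,\infty)$ be continuous and injective, and let $\Psi:K\to\mathbb R$ be continuous. Choose a continuous $\phi$ with $\phi\circ g=\Psi$, and put $F(y,\sigma)=-\lambda(y-\phi(\sigma))$. Then
$$X_T^F(x,g(x))=\Psi(x)+e^{-\lambda T}(x-\Psi(x))+g(x)\int_0^Te^{-\lambda(T-r)}\,dL_r .$$
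The integral is stable with scale at most $(\alpha\lambda)^{-1/\alpha}$. Taking $\lambda$ large and applying Theorem 3.1, we see that the drift network alone can make $X_T$ approximate $\Psi(x)$ in probability, uniformly on $K$.

### 4.3 Example 3: Ratchets with a prescribed current

Reimann [15, Section 3.6] explains how to place a current inversion in a ratchet, and reports evidence that any number of inversions might be placed. For static Lévy ratchets, the whole current curve can be prescribed to any accuracy.

**Corollary 4.1.** *For every continuous $c:I\to\mathbb R$ and $\varepsilon>0$, there is a $2\pi$-periodic trigonometric polynomial $f$ of mean zero such that*
$$\Big|\frac{\mathbb EX_n^f(x,\sigma)-x}{n}-c(\sigma)\Big|\le\varepsilon\qquad(x\in\mathbb R,\ \sigma\in I,\ n=1,2,\dots).$$

*Proof.* Approximate $c$ within $\varepsilon/2$ by a polynomial in $\sigma^{-2\alpha}$ without constant term. Apply the induction in the proof of Theorem 3.1, with $T=1$ and total $D$-error at most $\varepsilon/2$. At each step, choose $N$ to be an integer larger than all frequencies already present. Every added term is then a trigonometric polynomial of mean zero, and so is the final drift $f$. Since $\mathbb EL_1=0$, this gives the assertion for $n=1$ and every $x$. The Markov property gives it for all $n$. ∎

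## 5 Conclusions and discussion

Freezing the diffusion coefficient at the input was introduced to save computation, but it also gives the model a memory. For $1<\alpha<2$ an autonomous drift can read this memory, and LDE-Net becomes a uniform approximator of all continuous kernels. On the line this is a strict advantage over the same architecture with Brownian noise. The advantage appears already for the deterministic target $x\mapsto-2x$, so it does not come from fitting heavy tails in the data.

Several questions remain. We have not decided universality when $d\ge2$ and $\alpha\le1$, which lies outside the range used in [1]. Our drifts oscillate on several scales, and their Lipschitz constants grow as the error decreases, in contrast with the uniform bound assumed in [1]. We give no bound on their width and make no claim that training finds them. It would be useful to determine the width needed for a given accuracy, particularly as $\alpha$ approaches $1$ or $2$.

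## References

[1] L. Yang, T. Gao, Y. Lu, J. Duan, T. Liu. Neural network stochastic differential equation models with applications to financial data forecasting. arXiv:2111.13164.

[2] E. Dupont, A. Doucet, Y. W. Teh. Augmented neural ODEs. NeurIPS, 2019.

[3] H. Zhang, X. Gao, J. Unterman, T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. arXiv:1907.12998.

[4] Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.* 25, 2023.

[5] H. Rouhvarzi, A. Kratsios. Autonomous-flow-based generation. arXiv:2511.09902.

[6] Q. Liu, Q. Lü, E. Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002.

[7] B. Tzen, M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. COLT, 2019.

[8] K. Elamvazhuthi, S. Oymak, F. Pasqualetti. Noise in the reverse process improves the approximation capabilities of diffusion models. arXiv:2312.07851.

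[9] A. P. Kwossek, D. J. Prömel, J. Teichmann. Universal approximation property of neural stochastic differential equations. arXiv:2503.16696.

[10] T. Veeravalli, M. Raginsky. Nonlinear controllability and function representation by neural stochastic differential equations. arXiv:2212.00896.

[11] S. Calvo-Ordoñez, M. Meunier, F. Piatti, Y. Shi. Partially stochastic infinitely deep Bayesian neural networks. arXiv:2402.03495.

[12] L. Kong, J. Sun, C. Zhang. SDE-Net: equipping deep neural networks with uncertainty estimates. arXiv:2008.10546.

[13] D. del-Castillo-Negrete, V. Yu. Gonchar, A. V. Chechkin. Fluctuation-driven directed transport in the presence of Lévy flights. arXiv:0710.0883.

[14] I. Pavlyukevich, B. Dybiec, A. V. Chechkin, I. M. Sokolov. Lévy ratchet in a weak noise limit: theory and simulation. arXiv:1008.4246.

[15] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.

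[16] A. Bensoussan, J.-L. Lions, G. Papanicolaou. *Asymptotic Analysis for Periodic Structures.* North-Holland, 1978.

[17] H. Kremp, N. Perkowski. Rough weak solutions for singular Lévy SDEs. arXiv:2309.15460.

[18] J.-S. Li, N. Khaneja. Ensemble control of Bloch equations. *IEEE Trans. Automat. Control* 54, 2009.

[19] S. Kerov. Interlacing measures. In *Kirillov's Seminar on Representation Theory*, Amer. Math. Soc., 1998.

[20] K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

[21] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[22] P. W. Michor, C. Vizman. n-transitivity of certain diffeomorphism groups. *Acta Math. Univ. Comenianae* 63, 1994.
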